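# Phase separation and the limits of the narrow weight distribution in a plastic network of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field theory of Chen and Jasnow predicts that the weights of a noise-driven plastic network stay near one value $w^\star$, with a spread proportional to the square root of the plasticity rate $r$. We prove limits to this prediction, keeping their neuron and synapse parameters. Let $g=Kw^\star$, where $K$ is the number of afferent synapses per neuron. We first impose their mean-field equations on every synapse of a large fully connected network. All stationary states are then uniform for $g<0.434$ and for $g>37/18$, whereas for $0.436<g<37/18$ there are exponentially many linearly stable mixtures of quiet and active neurons. The root-mean-square deviation of the weights from $w^\star$ in these mixtures is independent of $r$, and its sharp large-$K$ bound is about $0.97w^\star$. We then treat the spiking network itself, with no closure assumption. For $1.38\le g<37/18$, any sufficiently small fraction of the neurons can be prepared in an active state that lasts for a time exponential in $\min(K,1/r)$, provided this quantity is large compared with the logarithm of the network size. For $1.5\le g<37/18$ and small $r$, a large fully connected network started in the uniform quiet state spontaneously reaches a spread bounded below independently of $r$, within a time independent of $K$.

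## I. INTRODUCTION

A neural network whose synapses learn from its own spikes contains a feedback loop: strong inputs make a neuron fire, and firing can strengthen those inputs. Experiments suggest a restraint on this loop, with potentiation roughly additive and depression roughly multiplicative [1,2]. For a single neuron with independent inputs, weight-dependent rules of this kind give a unimodal distribution of weights [2,3].

Chen and Jasnow [4] carried this picture over to a recurrent network of integrate-and-fire neurons with Tsodyks–Uziel–Markram (TUM) synapses [5]. Their mean-field theory has a quiet phase and an active phase, joined by a hysteresis loop. In both phases it gives a weight distribution centered at a control parameter $w^\star$, with a width of order $\sqrt r\,w^\star$.

There are reasons to ask how far this conclusion extends. When spike pairings are restricted, the outcome of plasticity depends on the firing rates [6–8], and the saturating traces of Ref. [4] have a similar effect. The closest earlier work is a later simulation study by Chen and Jasnow [9]. In a network of 32 neurons at $r=0.01$ they found "hub" neurons, which produce side peaks in the weight distribution. They identified the responsible feedback, expressed the weights in terms of the rates, and described these structures as not captured by their mean-field theory. Simulations at that size do not decide whether the broadening survives in large networks with slow plasticity.

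On the analytical side, heterogeneous mean-field equations have been derived for other plasticity rules [10,11]. Averaging theorems are available for a single synapse [12] and for finite networks of stochastic two-state neurons [13]. We know of no result that settles the question for the network of Ref. [4].

In this study we prove three results at the neuron and synapse parameters of Ref. [4].

1. Within the mean-field approximation for a large fully connected network, nonuniform stationary states occur precisely in the hysteresis window, up to a small undecided interval at its lower edge and the endpoint at its upper edge. We find the largest spread they can have.
2. In the exact spiking network, suitably prepared mixed states are exponentially long-lived in an explicit part of this window, if the active neurons receive few synapses from one another.
3. In a slightly smaller part of the window, the uniform quiet state of a large fully connected spiking network broadens by itself, for every sufficiently small $r$.

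Section II defines the model. Sections III, IV and V prove the three results in turn, and Section VI summarizes what is and is not established.

## II. MODEL

### A. Neurons, synapses and noise

There are $N$ neurons, each receiving synapses from $K$ others. The network is fully connected if $N=K+1$. The membrane potentials obey

$$\tau_m\dot V_i=V_0-V_i+G_i(\mathcal R-V_i),\qquad G_i=\sum_j w_{ji}Y_j. \tag{1}$$

A neuron fires when $V_i$ reaches $V_{\rm th}$, and also at the points of its own independent Poisson noise of rate $\lambda_N$. Either kind of spike resets $V_i$ to $V_{\rm r}$ and enters the spike train $S_i$. The ready, active and inactive transmitter fractions satisfy $X_i+Y_i+Z_i=1$ and

$$\dot X_i=Z_i/\tau_R-uX_iS_i,\qquad \dot Y_i=-Y_i/\tau_D+uX_iS_i. \tag{2}$$

Factors multiplying a spike train are evaluated just before the spike. We use the values in Table I throughout and measure time in seconds.

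**Table I.** Parameter values, from Ref. [4].

| Neuron | | Synapse and noise | |
|---|---|---|---|
| $V_0$ | −55 mV | $\tau_D$ | 0.02 s |
| $V_{\rm th}$ | −54 mV | $\tau_R$ | 0.2 s |
| $V_{\rm r}$ | −80 mV | $u$ | 0.5 |
| $\mathcal R$ | 0 mV | $\lambda_N$ | 1 Hz |
| $\tau_m$ | 0.02 s | | |

### B. Plasticity

In terms of $v_{ji}=w_{ji}/w^\star$, the plasticity rule is

$$\dot v_{ji}=r\,(Y_jS_i-v_{ji}Y_iS_j),\qquad 0<r<1. \tag{3}$$

We keep $g=Kw^\star$ fixed as $K$ grows. The *spread* $W$ is the relative root-mean-square deviation from the predicted center,

$$W^2=\frac1{NK}\sum_{j\to i}(v_{ji}-1)^2. \tag{4}$$

For the quiet phase, Ref. [4] predicts $W\simeq\sqrt{ur/2}$.

### C. Elementary properties

Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $N$, $K$ or $r$.

**(P1) Firing times.** A neuron with $G\le G_c=1/54$ never reaches threshold, and we set $\tau(G)=\infty$ there. For constant $G>G_c$, the time from reset to threshold is

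$$\tau(G)=\frac1{50(1+G)}\ln\frac{25+80G}{54G-1}. \tag{5}$$

Since $\mathcal R-V>0$, this time lies between $\tau(\sup G)$ and $\tau(\inf G)$ when $G$ varies. Passing from $V_0$ to $V_{\rm th}$ requires $\int G\,dt\ge\tau_m/55$. A neuron's afferent weights grow at most linearly in its spike count, so spikes cannot accumulate in finite time.

**(P2) Interpolation.** The function $Y(t)e^{t/\tau_D}$ is nondecreasing. Bounds on a positive combination of traces at the points of a grid of mesh $\zeta$ therefore extend to intermediate times, at the cost of factors $e^{\pm\zeta/\tau_D}$.

**(P3) Forgetting.** Two solutions of Eq. (2) driven by the same spike train differ by at most $Ce^{-ct}$ after time $t$, whatever the train.

To prove (P3), read Eq. (2) as the forward equation of a three-state Markov chain and consider a unit time interval. If its first half has no spike, every state leads to the ready state at the midpoint with probability at least $c$. If its first half has a spike, every state leads to the inactive state at the endpoint with probability at least $c$. In both cases the total variation distance contracts by a fixed factor.

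## III. PHASE SEPARATION IN THE MEAN-FIELD APPROXIMATION

### A. Response functions

The response functions of Ref. [4] are

$$\lambda(G)=\frac1{1-e^{-\tau(G)}},\qquad x(G)=\frac1{1+a\lambda(G)},\qquad Y(G)=u\tau_D\lambda(G)x(G), \tag{6}$$

where $a=u(\tau_D+\tau_R)=0.11$. Two combinations will govern the stationary states:

$$\psi(G)=Gx(G),\qquad \phi(G)=Y(G)x(G)=\frac{0.01\lambda}{(1+a\lambda)^2}.$$

For a quiet neuron, meaning $G\le G_c$, we have $x=x_0=1/1.11$, $Y=Y_0=1/111$ and $\phi=\phi_0=x_0Y_0$. In general $\phi\le1/44$, and $\phi\ge\phi_0$ whenever $\lambda\le a^{-2}\approx82.6$.

We first show that $\lambda$ is strictly concave for $G>G_c$. Put $z=1/(1+G)$ and $\Lambda(y)=\coth y-1/y$, and let $\ell$ be the logarithm in Eq. (5). Then $\tau=z\ell/50$ and $\ell_z\equiv d\ell/dz=\frac{110}{13}\sinh^2(\ell/2)$. For $f=1/\tau$, differentiation gives

$$-\frac{f''(G)}{f'(G)^2}=\frac{50z\,\tau^2\Lambda(\ell/2)}{(z+\ell/\ell_z)^2},\qquad \frac{d^2\lambda/df^2}{d\lambda/df}=\tau^2\Lambda(\tau/2).$$

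Concavity holds when the first expression exceeds the second. Since $\ell>\ln(80/54)$, we have $\ell/\ell_z<1.21$ and so $(z+\ell/\ell_z)^2<5$. It therefore suffices that $\Lambda(\tau/2)\le10z\Lambda(\ell/2)$.

For $z\ge0.1$ this holds because $\Lambda$ increases and $\tau<\ell$. For $z<0.1$ we have $\ell<1$, and it follows from $\Lambda(\tau/2)\le z\ell/300$ and $\Lambda(\ell/2)\ge\ell/7$.

Consequently the bracket in

$$\psi'=x^2\,[\,1+a(\lambda-G\lambda')\,] \tag{7}$$

increases strictly for $G>G_c$. Write $\psi_c=\psi(G_c)\approx0.016683$. Direct evaluation gives $\psi(0.02)\approx0.009890$, $\psi(0.0202)\approx0.009884$ and $\psi(0.06)\approx0.01814$.

Thus $\psi$ rises linearly to $\psi_c$, falls to a single minimum at some $G_1>0.02$, and then rises with positive slope. It regains the value $\psi_c$ at some $G_2<0.06$. Numerically, $G_1\approx0.0203$ and $G_2\approx0.0525$. Since $a\lambda(0.02)>1$, we also have $\phi'<0$ on $[G_1,\infty)$.

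### B. Self-consistency condition

Take a fully connected network and give every synapse the mean drift of Ref. [4]:

$$\dot v_{ji}=r\,[\,Y(G_j)\lambda(G_i)-v_{ji}Y(G_i)\lambda(G_j)\,],\qquad G_i=w^\star\sum_{j\ne i}v_{ji}Y(G_j). \tag{8}$$

The stationary states are the solutions of

$$v_{ji}=\frac{x(G_j)}{x(G_i)},\qquad \psi(G_i)=w^\star\sum_{j\ne i}\phi(G_j). \tag{9}$$

The first relation is the one noted in Ref. [9]. Define

$$g_0=44\,\psi(G_1)\approx0.4349,\qquad g_-=\frac{\psi(G_1)}{\phi(G_1)}\approx0.4351,\qquad g_+=\frac{\psi_c}{\phi_0}=\frac{37}{18}.$$

Uniform states satisfy $\psi=g\phi$. The hysteresis window of Ref. [4] therefore begins between $g_0$ and $g_-$ and ends at $g_+$.

If $g<g_0$, Eq. (9) gives $\psi(G_i)<\psi(G_1)$ for every $i$. All neurons are then quiet, and all weights equal $w^\star$.

For general $g$, Eq. (9) shows that $\psi(G_i)+w^\star\phi(G_i)$ is the same for all $i$. On $[G_2,\infty)$, Eq. (7) and concavity give $\psi'\ge cx^2$ and $|\phi'|\le0.01\lambda'x^2\le Cx^2$. For large $K$, the function $\psi+w^\star\phi$ is thus strictly increasing there, and a nonuniform state must have some $G_i\le G_2$. The values $\psi(G_j)$ differ by at most $w^\star/44$, so

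$$\max_jG_j\le G_2+o(1)\quad\text{in every nonuniform stationary state.} \tag{10}$$

All rates in such a state are below $a^{-2}$. For the neuron with $G_i\le G_2$ we obtain $\psi_c\ge\psi(G_i)\ge g\phi_0$. Hence there is no nonuniform state when $g>g_+$ and $K$ is large.

### C. Mixed states and their stability

Inside the window, different neurons can occupy the two rising branches of $\psi$. The same construction is familiar for materials with a nonmonotone stress–strain law [14]. Choose $\bar G\in(G_1,G_2)$ and $p\in(0,1)$, and set

$$g=\frac{\psi(\bar G)}{p\,\phi(\bar G)+(1-p)\phi_0}. \tag{11}$$

By continuity, every $g\in(g_-,g_+)$ has this form. Let $A$ be any set of $n=\lfloor pN\rfloor$ neurons. They share a conductance $G$, with the others quiet, if

$$\psi(G)=w^\star[(n-1)\phi(G)+(N-n)\phi_0],\qquad w^\star[n\phi(G)+(N-n-1)\phi_0]<\psi_c. \tag{12}$$

Because $\psi'>0>\phi'$ at $\bar G$, the equation has a root $G\to\bar G$ as $K\to\infty$. The left side of the inequality tends to $\psi(\bar G)<\psi_c$, so the state exists.

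Let $\rho=x_0/x(G)$. Weights from quiet to active neurons equal $\rho w^\star$, the reverse weights equal $w^\star/\rho$, and all others equal $w^\star$. Therefore

$$W^2=\frac{n(N-n)}{NK}\left[(\rho-1)^2+(1-\rho^{-1})^2\right]. \tag{13}$$

We test stability against perturbations of all $NK$ weights. Let $m=-Gx'/x$ and $s=GY'/Y$, evaluated at the active conductance. The inequalities $\psi'>0>\phi'$ say that $0<s<m<1$.

Put $\xi_i=\delta G_i/G$ for $i\in A$. Put $\xi_i=0$ for the quiet neurons, whose responses are locally constant. Linearizing Eq. (8) gives

$$\delta\dot v_{ji}=k_{ji}\,[\,m\,v_{ji}(\xi_i-\xi_j)-\delta v_{ji}\,],$$

where $k_{ji}=rY(G_i)\lambda(G_j)>0$ depends only on the types of $i$ and $j$.

For $i\in A$, let $P_i$ and $Q_i$ be the sums of $w^\star Y(G_j)\delta v_{ji}/G$ over active and quiet $j$, respectively. Let $\theta\in(0,1)$ be the share of $G$ supplied by active neurons, and let $M$ be the matrix that averages over the other members of $A$. With positive constants $k_1,k_2$,

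$$\dot P=k_1[\theta m(1-M)\xi-P],\qquad \dot Q=k_2[(1-\theta)m\xi-Q],\qquad (1-\theta sM)\xi=P+Q.$$

Since $\theta s<1$, the conductances are locally smooth functions of the weights. On the invariant subspace $P=Q=0$, each $\delta v_{ji}$ decays at rate $k_{ji}$.

The $(P,Q)$ system splits into $2\times2$ blocks, one for each eigenvalue $\mu\in\{1,-1/(n-1)\}$ of $M$:

$$\begin{pmatrix}k_1(\alpha_1-1)&k_1\alpha_1\\ k_2\alpha_2&k_2(\alpha_2-1)\end{pmatrix},\qquad \alpha_1=\frac{\theta m(1-\mu)}{1-\theta s\mu},\quad \alpha_2=\frac{(1-\theta)m}{1-\theta s\mu}.$$

As $\alpha_1,\alpha_2\ge0$, such a block is stable exactly when $\alpha_1+\alpha_2<1$, that is,

$$m-\theta\mu(m-s)<1. \tag{14}$$

This holds for both eigenvalues once $m<1-1/n$, and hence for large $K$.

### D. Largest possible spread

Let $\rho_{\max}=x_0/x(G_2)\approx2.84$. By Eq. (10), in any stationary state the numbers $\ln x(G_i)$ lie in an interval of length $\ln\rho_{\max}+o(1)$. If $\chi,\chi'$ are independent uniform samples from these numbers, Eq. (9) gives

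$$W^2=\frac N{2K}\,\mathbb E\,h(\chi-\chi'),\qquad h(t)=(e^t-1)^2+(e^{-t}-1)^2.$$

The function $h$ is convex, since $h''=8\cosh2t-4\cosh t>0$. Replacing each sample by a variable with the same mean, supported on the endpoints of the interval, can therefore only increase the expectation. The two replacements differ with probability at most $1/2$. Hence

$$W\le W_{\max}+o(1),\qquad W_{\max}=\tfrac12\sqrt{h(\ln\rho_{\max})}\approx0.97. \tag{15}$$

Equation (13) approaches this bound for $p=1/2$ and $\bar G\uparrow G_2$. We have proved the following.

**Theorem 1.** *Consider the mean-field equations (8) on a fully connected network, with $g$ fixed and $K$ sufficiently large.*

*(a) If $g<g_0$ or $g>g_+$, every stationary state has all weights equal to $w^\star$.*

*(b) If $g_-<g<g_+$, there is $p\in(0,1)$ such that every set of $\lfloor pN\rfloor$ neurons is the active set of a linearly stable stationary state. Its spread is independent of $r$ and has a positive limit as $K\to\infty$.*

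*(c) All stationary states obey Eq. (15), and no constant smaller than $W_{\max}$ works for all $g$.*

Mixed states already occur at the values $K=31$, $w^\star=0.02$ used in Ref. [4]. For $n=24$, Eq. (12) has a root between $0.028$ and $0.029$, with $\rho\approx2.24$ and $m\approx0.42$. The left side of its inequality is about $0.0116$. This gives $\binom{32}{24}>10^7$ stable states with $W\approx0.60$, compared with the widths of a few percent predicted there.

## IV. CONFINED RANDOM WALKS IN SYNAPTIC WEIGHT SPACE

### A. Exact response functions and prepared states

Equations (6) and (8) treat spike trains as independent and Poisson. We now return to Eqs. (1)–(3) and drop both assumptions.

Under constant $G$, the interspike intervals are independent copies of the minimum $I$ of $\tau(G)$ and a unit exponential variable. Thus

$$1-\mathbb Ee^{-yI}=\frac{y}{y+1}\left(1-e^{-(y+1)\tau}\right).$$

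A released transmitter is still unrecovered after time $t$ with probability $H(t)=(10e^{-5t}-e^{-50t})/9$. The amount released at a spike is independent of later intervals. The stationary mean $\hat x$ of $X$ just before a spike therefore satisfies $1-\hat x=u\hat x\sum_{k\ge1}\mathbb EH(I_1+\dots+I_k)$. Summing the geometric series gives

$$\frac1{\hat x(G)}=\frac12+\frac{2/3}{1-e^{-6\tau(G)}}-\frac{17/300}{1-e^{-51\tau(G)}}. \tag{16}$$

The $\tau$ derivative of the right side is $-\sinh^{-2}(3\tau)+0.7225\sinh^{-2}(25.5\tau)<0$, so $\hat x$ decreases with $G$ above $G_c$. Balancing release against decay gives the mean active fraction $\hat Y=u\tau_D\lambda\hat x$. For $G\le G_c$, these functions equal $x_0$ and $Y_0$.

Define

$$g_s=\inf_{G>G_c}G\hat x(G)/\phi_0 .$$

Evaluation at $G=0.02$ shows $g_s<1.38$, and numerically $g_s\approx1.373$.

Fix $g\in(g_s,g_+)$. The function $G\hat x(G)$ is analytic above $G_c$ and tends to $\ln(80/54)/5.5>\psi_c$ as $G\to\infty$. It therefore crosses the level $g\phi_0$ from below at some isolated point $G_a>G_c$. Fix any such point, and in this section put

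$$\rho=\frac{G_a}{gY_0}=\frac{x_0}{\hat x(G_a)}>1.$$

A network is *prepared in the pattern* $A$ as follows. For $t<0$ the neurons are uncoupled and stationary, with conductance $G_a$ on the set $A$ and $0$ elsewhere. At $t=0$ the coupling is switched on with weights $\bar v_{ji}$. These equal $\rho$ for synapses entering $A$ from outside, $1/\rho$ for synapses leaving $A$, and $1$ otherwise. By convention, $v=\bar v$ at negative times.

**Theorem 2.** *Let $g_s<g<g_+$ and $\delta>0$, and let $q\in(0,1]$ satisfy*

$$g\,[(1-q)Y_0+q\hat Y(G_a)/\rho]<G_c. \tag{17}$$

*There are $p_0,c,C>0$ with the following property. Suppose each neuron in $A$ has at most $p_0K$ afferents in $A$, and each other neuron has at most $qK$. Prepare the spiking network in the pattern $A$. Then, with probability at least*

$$1-CNK(1+t)\,e^{-c\min(K,1/r)}, \tag{18}$$

*the following hold throughout $[0,t]$: every weight satisfies $|v_{ji}-\bar v_{ji}|\le\delta$, every neuron in $A$ has $|G_i-G_a|\le\delta$, and no other neuron reaches threshold.*

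Condition (17) holds for small $q$. In a fully connected network, the theorem thus covers every set containing at most a certain fixed fraction of the neurons. The largest such sets give a spread bounded below independently of $K$ and $r$.

For an explicit spread, take two groups of $K$ neurons, each receiving synapses from the whole of the other group, and let $A$ be one sixth of one group. The point $G_a=0.025$ is an upward crossing for $g\approx1.457$, with $\rho\approx1.905$. At $q=1/6$, the left side of Eq. (17) is about $0.01835<G_c$. For small $\delta$, this network keeps $W>0.29$ with the probability (18).

The proof occupies the rest of this section.

### B. Sizes of the steps

Let $J\subset(G_c,\infty)$ be a compact interval. We say that a neuron *follows* $\gamma\in J$ if its conductance stays within a tolerance $\eta$ of $\gamma$. It follows $0$ if its conductance stays at or below $G_c$. Let $n_i$ be the number of noise spikes of neuron $i$ in $(0,T]$.

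**Lemma.** *Given $J$ and $\epsilon>0$, there are $T,\eta,C>0$ such that the following holds for all $\gamma,\gamma'\in J\cup\{0\}$. There is a function $U\in[0,1]$ of the noise of $i$ in $(0,T]$, and there are functions $P^\pm\in[0,C+n_i]$ of the noises of $i$ and $j$ there, with*

$$\mathbb EU\le\hat Y(\gamma)+\epsilon,\qquad |\mathbb EP^\pm-T\hat Y(\gamma')\lambda(\gamma)|\le\epsilon T.$$

*Whenever $i$ follows $\gamma$ on $[0,T]$, we have $Y_i(T)\le U$. If also $j$ follows $\gamma'$, then*

$$P^-\le\int_0^TY_jS_i\,dt\le P^+.$$

*The initial states and conductance paths are otherwise arbitrary, and may depend on the noise.*

*Proof.* Compare with two reference neurons that have the same noises, a fixed initial state and constant conductances $\gamma,\gamma'$. Let $P^\circ$ be their value of the integral. Let $\sigma$ be the first time by which both have had a noise spike, capped at $T$. Neuron $i$ has at most $1+C\sigma$ threshold spikes up to $\sigma$. This bound, and its noise count up to $\sigma$, have means bounded independently of $T$.

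Consider the points $t'+k\tau\le T+1$ with $k\ge0$, where $t'$ is a noise time of either neuron in $(0,T]$ and $\tau$ is that neuron's reference period. Let $\Omega$ be the event that these points are more than $\sqrt\eta$ from one another and from $T$. The periods are bounded below, so counting close pairs of Poisson points gives $\Pr(\Omega^c)\le C_T\sqrt\eta$, uniformly in $\gamma,\gamma'$.

By (P1), after a neuron's first noise spike its threshold times differ from the reference times by at most $C_T\eta$. On $\Omega$, for small $\eta$, the actual and reference spikes after $\sigma$ therefore correspond one to one and occur in the same order.

The transmitter state evolves by a product of stochastic matrices that are Lipschitz in the interspike intervals. Together with (P3), this shows that the two values of $Y_j$, at corresponding spikes of $i$ near time $t$, differ by at most

$$Ce^{-c(t-\sigma)}+C_T\,\eta\,(1+n_j).$$

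Sum this over the reference spikes of $i$ after $\sigma$. Add the bound on the number of spikes up to $\sigma$, and add $C_T+n_i$ on $\Omega^c$. The result is a variable $R$, determined by the noises, such that

$$\Big|\int_0^TY_jS_i\,dt-P^\circ\Big|\le R,\qquad \mathbb ER\le C_1+C_T\sqrt\eta,$$

with $C_1$ independent of $T$. Let $P^\pm$ be $P^\circ\pm R$, truncated to the range $[0,C_T+n_i]$ in which the integral always lies.

Two independent stationary neurons with constant conductances are among those covered by these bounds. Their integral has mean exactly $T\hat Y(\gamma')\lambda(\gamma)$, so $\mathbb EP^\pm$ are within $2\mathbb ER$ of this value. Choose $T$ large and then $\eta$ small.

The same comparison for neuron $i$ alone bounds $|Y_i(T)-Y_i^\circ(T)|$ by a function of its noise whose mean is then at most $\epsilon/2$. Adding this function to $Y_i^\circ(T)$ and truncating at $1$ defines $U$. ∎

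### C. Confinement of the weights

We may assume that $\delta$ is small. Apply the Lemma with $J=\{G_a\}$ and $\epsilon=\delta$, and call the resulting constants $T_1,\eta_1$. Next choose a small $d\le\delta$ such that

$$J=gY_0\,[\rho-d,\rho+d]$$

lies above $G_c$ and within $\min(\eta_1,\delta)/2$ of $G_a$. Assign to each synapse an interval $[v^-,v^+]$ centered at $\bar v_{ji}$. Its half-width is $d$ for synapses entering $A$ from outside, and $\delta$ for all others.

If $i$ and $j$ follow $\gamma_i$ and $\gamma_j$, the leading part of the mean drift is

$$r\,[\hat Y(\gamma_j)\lambda(\gamma_i)-v\hat Y(\gamma_i)\lambda(\gamma_j)]=r\,\hat Y(\gamma_i)\lambda(\gamma_j)\left[\frac{\hat x(\gamma_j)}{\hat x(\gamma_i)}-v\right]. \tag{19}$$

Let the $\gamma$'s range over $J$ on $A$ and equal $0$ elsewhere. For small $d$, the zero of this drift lies strictly inside the assigned interval. For the intervals of half-width $\delta$, this follows from continuity. For the others, it follows because $\hat x$ decreases and the upward crossing at $G_a$ gives

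$$\frac{x_0}{\hat x(gY_0(\rho-d))}>\rho-d,\qquad \frac{x_0}{\hat x(gY_0(\rho+d))}<\rho+d.$$

Choose $\beta>0$ so that all these zeros lie in $[v^-+5\beta,v^+-5\beta]$. Apply the Lemma to this $J$, with $\epsilon$ sufficiently small compared with $\beta$, to obtain $T$ and $\eta\le\min(\eta_1,\delta)/2$. Divide time into blocks of length $T$.

We now introduce a *clipped network* with the same noise. For $i\in A$, let $\gamma_i^k$ be $gY_0$ times the mean of $v_{ji}(kT)$ over afferents $j\notin A$, projected onto $J$. During block $k$, neuron $i$ is driven by $G_i$ projected onto $[\gamma_i^k-\eta,\gamma_i^k+\eta]$. A neuron outside $A$ is driven by $\min(G_i,G_c)$. The Lemma applies to this network in every block, and the network coincides with the true one as long as no projection has any effect.

Let $\zeta$ be a small constant and $T_0$ a large one, both fixed in Sec. IV D. We may assume that $r$ is small, since otherwise Eq. (18) is trivial for large $C$. Threshold rates in the clipped network are bounded. By the Poisson tail bound, a neuron has more than $\zeta/r$ spikes in $[kT-T_0,(k+1)T]$ with probability at most $Ce^{-c/r}$. Exclude these events. A weight that starts a block in its interval then moves by at most $C\zeta\le\beta$ during the block.

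For a given synapse, let $P_k^\pm$ and $D_k^\pm$ be the Lemma's bounds on $\int Y_jS_i\,dt$ and $\int Y_iS_j\,dt$ in block $k$. Put

$$\Theta_k=P_k^+-(v^+-4\beta)D_k^-.$$

By Eq. (19), the mean of $\Theta_k$ given the past is at most $-c$. Its absolute value is at most $C(1+n_i+n_j)$, where the noise counts refer to block $k$. Expanding the exponential shows that $\mathbb E[e^{\vartheta\Theta_k}\mid\text{past}]\le1$ for some fixed $\vartheta>0$. As in standard drift analysis [15], the maximal inequality for nonnegative supermartingales gives

$$\Pr\Big(\sup_{l\ge k}\,(\Theta_k+\dots+\Theta_l)\ge\beta/r\Big)\le e^{-\vartheta\beta/r}. \tag{20}$$

Suppose the weight first leaves its interval through the top, in block $l$. Let $k<l$ be the last index with $v(kT)\le v^+-3\beta$. Throughout blocks $k+1,\dots,l-1$ the weight exceeds $v^+-4\beta$, so its increment in each is at most $r\Theta$. Over these blocks it rises from at most $v^+-2\beta$ to at least $v^+-\beta$. One of the events in Eq. (20) has therefore occurred.

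Exit through the bottom is treated in the same way, using $(v^-+4\beta)D_k^+-P_k^-$. A union bound shows that all weights stay in their intervals up to time $t$, except with probability $CNK(1+t)e^{-c/r}$.

### D. Closing the self-consistency

It remains to show that the projections have no effect. We use Hoeffding's inequality [16]: a sum of at most $K$ independent variables in $[0,B/K]$ deviates from its mean by more than $\zeta$ with probability at most $2e^{-2K\zeta^2/B^2}$. We apply it on a time grid of mesh at most $\zeta$ and interpolate by (P2).

Take $i\notin A$, with a fraction $q_i\le q$ of its afferents in $A$. In the clipped network, the traces of neurons outside $A$ are independent, with mean $Y_0$. Neurons in $A$ always follow $G_a$ with tolerance $\eta_1$. Their traces are therefore bounded by independent variables $U$, built from the preceding interval of length $T_1$. With the weights in their intervals,

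$$G_i\le g\,[(1-q_i)Y_0+q_i\hat Y(G_a)/\rho]+O(\delta+\zeta).$$

The main term is affine in $q_i$ and is below $G_c$ at both $q_i=0$ and $q_i=q$. Hence $G_i<G_c$ when $\delta$ and $\zeta$ are small.

Now take $i\in A$ in block $k$. The projection onto $J$ has no effect, because the weights are in their intervals. Afferents in $A$ contribute $O(p_0)$ to $G_i$. For the remaining afferents, replace each weight by its value at $kT-T_0$, capped at $B=\rho+1$. On the events retained so far, this changes $G_i$ by $O(\zeta)$.

Given the noise up to $kT-T_0$, these coefficients are fixed and the corresponding traces are independent. By (P3), the traces have conditional means $Y_0+O(e^{-cT_0})$. Hoeffding's inequality gives

$$|G_i-\gamma_i^k|=O(p_0+\zeta+e^{-cT_0}).$$

Choose $p_0$ and $\zeta$ small, and $T_0$ large, so that this is less than $\eta$.

The events excluded in this subsection have total probability at most $CN(1+t)e^{-cK}$. Outside all the excluded events, the clipped network is the true network up to time $t$. This proves Theorem 2. ∎

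## V. SPONTANEOUS BROADENING OF THE QUIET STATE

The states of Sec. IV were prepared by hand. We now start from the uniform quiet state, which is the pattern $A=\emptyset$. If the weights were frozen, (P1), (P2) and Hoeffding's inequality would keep this state quiet for a time exponential in $K$, for every $g<g_+$. With plasticity, the uniform state is lost in a time that does not grow with $K$.

**Theorem 3.** *Let $1.5\le g<g_+$. There are $\delta,r_0,C>0$, depending only on $g$, such that for every $r\le r_0$ the fully connected spiking network started in the uniform quiet state satisfies*

$$\lim_{K\to\infty}\Pr\Big(\sup_{0\le t\le r^{-C/r}}W(t)>\delta\Big)=1.$$

The mechanism is a one-way transition. A rare burst of a neuron's own noise can raise its afferent weights enough to make it fire steadily. Its own noise cannot undo this, because noise only shortens interspike intervals.

For the proof we use blocks of a large integer length $T$, a memory time $T_0$, and a horizon $t_r$ fixed in Sec. V C. We suppose that $W\le\delta$ on $[0,t_r]$ and derive a contradiction.

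Angle brackets denote averages over neurons. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, once $T$ is fixed, by taking $T_0$ large, then $\delta$ and $r_0$ small, and finally $K$ large depending on $r$. For fixed $r$, we apply the law of large numbers only to finitely many averages of independent functions of the noises. These estimates hold simultaneously with probability tending to one, and the rest of the argument is deterministic.

### A. The environment of a neuron

Let $\tilde Y_j$ be the stationary trace driven by the noise of $j$ alone. By the law of large numbers and (P2), $\langle\tilde Y(t)\rangle=Y_0+o(1)$ on $[0,t_r]$. Let $d_j$ be the root-mean-square deviation from $1$ of the weights $v_{lj}$ onto $j$, so that $\langle d^2\rangle=W^2$. Fix $\beta>0$ with $g(Y_0+3\beta)<G_c$.

Call $j$ *regular* for block $k$ if $d_j(kT-T_0)\le\beta$ and $j$ has at most $\beta/r$ noise spikes in the window $[kT-T_0,(k+1)T]$. The fraction of irregular neurons is at most $\delta^2/\beta^2+o(1)=o(1)$.

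Each spike of $j$ raises its afferent weights by at most $r$. Until its first threshold spike in the window, a regular neuron therefore has

$$G_j\le g(\langle Y\rangle+2\beta)+o(1).$$

It cannot reach threshold while $\langle Y\rangle\le Y_0+\beta$. Up to and including the first violation of this last inequality, (P3) gives $Y_j=\tilde Y_j+o(1)$ in block $k$ for all regular $j$. This implies $\langle Y\rangle=Y_0+o(1)$, so no violation occurs. Thus regular neurons fire only by noise, and $\langle Y\rangle=Y_0+o(1)$ throughout.

Irregular neurons might fire rapidly, so we also bound their spike counts. Let $n_j$ and $\nu_j$ be the numbers of noise spikes and of all spikes of $j$ in the block. By (P1) and $G_j\le g(1+d_j)$,

$$\nu_j\le1+n_j+C\int(1+d_j)\,dt.$$

The Cauchy–Schwarz inequality and $W\le\delta$ then give

$$\langle\nu\,\mathbf 1_{\rm irregular}\rangle=o(1),\qquad \langle\nu\rangle\le T+o(1). \tag{21}$$

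### B. A trap in synaptic weight space

Put $\rho_0=1.56$ and $\bar x=0.577$. Then $\rho_0\bar x<x_0$, and $g\ge1.5$ implies $g\rho_0Y_0>0.021$. Choose $\kappa\in(0,0.01)$ with $g(\rho_0Y_0-2\kappa)\ge0.021$. For a neuron $i$, define the deficits of its afferent weights and their mean square,

$$e_j=\max(\rho_0-v_{ji},0),\qquad L_i=\langle e^2\rangle.$$

We show that if $L_i\le\kappa^2$ at the start of a block, the same holds at its end.

*Firing of $i$.* Each spike of $j$ raises $e_j$ by at most $r\rho_0$. By Eq. (21), $\langle e\rangle\le\kappa+o(1)$ throughout the block, and so

$$G_i\ge g(\rho_0\langle Y\rangle-\langle e\rangle)\ge0.021.$$

Since $\tau(0.021)<0.104$, neuron $i$ fires at least once every $0.104$ s.

Because $\dot X\le(1-X)/\tau_R$ between spikes, its ready fractions just before successive spikes obey

$$X^{(l+1)}\le1-\left(1-\tfrac12X^{(l)}\right)e^{-0.52}.$$

This affine map has slope below $1/2$ and fixed point below $\bar x$. Hence $X^{(l)}\le\bar x+2^{1-l}$.

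Let $\Sigma$ consist of the first 21 spikes of $i$ in each unit interval of the block, or all of them if there are fewer. Then $|\Sigma|\ge9T$. By Eq. (2), the total release in a unit interval is at most $1+1/\tau_R=6$, so there $\sum X^{(l)}\le12<21\bar x$. Use this bound in the intervals where spikes were discarded, and the preceding bound elsewhere. This gives $\sum_lX^{(l)}\le\bar x|\Sigma|+2$ over the block.

Integrating Eq. (2) now yields $\int Y_i\,dt\le u\tau_D(\bar x|\Sigma|+4)$. With $b=0.03(x_0-\rho_0\bar x)>0$, we obtain

$$|\Sigma|Y_0-\rho_0\int Y_i\,dt\ge3bT-1. \tag{22}$$

This bound holds whatever the noise of neuron $i$ does.

*Drift of the afferent weights.* For regular $j$, put $P_j=\sum_{t\in\Sigma}Y_j(t-)$ and $D_j=\int Y_iS_j\,dt$. Take a grid $t_l$ of mesh $\zeta$, with $1/\zeta$ an integer. Let $a_l$ and $n_{jl}$ count the points of $\Sigma$ and the noise spikes of $j$ in $(t_l,t_{l+1}]$. By (P2), $P_j-\rho_0D_j\ge\Xi_j-o(1)$, where

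$$\Xi_j=e^{-\zeta/\tau_D}\sum_la_l\tilde Y_j(t_l)-\rho_0e^{\zeta/\tau_D}\sum_lY_i(t_{l+1})\,n_{jl}.$$

Regard this as a linear form in the vector $(\tilde Y_j(t_l),n_{jl})_l$, with its coefficients held fixed. By Eq. (22) and (P2), its mean satisfies

$$\bar\Xi\ge3bT-1-C\zeta T\ge bT$$

for small $\zeta$ and large $T$. Its variance is at most $CT$, with $C$ independent of $T$. Indeed, the covariance of $\tilde Y_j$ decays exponentially by (P3), the set $\Sigma$ has bounded density, and the counts $n_{jl}$ are independent Poisson variables.

The actual coefficients depend on the whole network. However, the vectors are independent across $j$ and have fixed dimension, so their empirical first and second moments converge. This gives

$$\langle(\Xi-\bar\Xi)^2\rangle\le CT+o(1) \tag{23}$$

simultaneously for all admissible coefficients, and in particular for the actual ones.

*Change in $L_i$.* Every weight update is an increasing function of the weight. We thus obtain a lower bound on $v_{ji}$ by starting from $\min(v_{ji},\rho_0)$ and keeping only the potentiations in $\Sigma$. This comparison weight never exceeds $\rho_0+21Tr$. For regular $j$, the deficit $e_j'$ at the end of the block therefore satisfies

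$$e_j'\le\max\big(e_j-r(P_j-\rho_0D_j)+21Tr^2n_j,\ 0\big),$$

where $e_j$ is the deficit at the start.

Replace $P_j-\rho_0D_j$ by its lower bound $\Xi_j-o(1)$, square, and average. Irregular afferents add at most $r\,o(1)$ to $L_i$, by Eq. (21). Using $\langle e\rangle\ge L_i/\rho_0$, Eq. (23) and the Cauchy–Schwarz inequality, we find

$$L_i'\le L_i-2r\left[\frac{bT}{\rho_0}L_i-\kappa\sqrt{CT}-o(1)\right]. \tag{24}$$

Fix $T$ so large that the bracket is positive whenever $L_i\ge\kappa^2/2$. For smaller $L_i$, the increase is $O(r)$ and is below $\kappa^2/2$ when $r_0$ is small. In both cases $L_i'\le\kappa^2$.

### C. Entering the trap

Since $\dot Z\le50-55Z$ and the neurons have run since $t=-\infty$, we always have $Z\le10/11$. Just after any spike, therefore, $Y\ge u(1-Z)\ge1/22$.

All but a fraction $e^{-T/2}+o(1)$ of the neurons have a noise spike in the first half of a given block. Their traces are at least $y_*=e^{-50T}/22$ throughout its second half.

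Suppose neuron $i$ has at least $\rho_0/(ry_*)$ noise spikes in that second half. For each afferent $j$ just described, the potentiations total at least $\rho_0$. At the end of the block, $v_{ji}\ge\rho_0(1-r)^{\nu_j}$, whatever its initial value. Hence

$$L_i\le\rho_0^2\left(e^{-T/2}+r\langle\nu\rangle+o(1)\right)\le\kappa^2,$$

provided $T$ was chosen large enough. By Sec. V B, this inequality persists at the ends of all later blocks.

Such a burst has probability $\pi_r\ge r^{C/r}$, independently for each neuron and block. Set $t_r=T\lceil1/\pi_r\rceil$, which is at most $r^{-C/r}$ after enlarging $C$. Each neuron has a burst before $t_r$ with probability at least $1-e^{-1}$. With probability tending to one, more than half of the neurons have one.

At time $t_r$, each of these neurons has $d_i\ge\rho_0-1-\kappa>1/2$. Then $W^2>1/8$, which contradicts $W\le\delta$ for $\delta<1/3$. This proves Theorem 3. ∎

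## VI. SUMMARY AND CONCLUSION

In the model of Ref. [4], the depression trace saturates as the postsynaptic rate rises, while potentiation continues to count every postsynaptic spike. The afferent weights of one neuron can therefore be bistable as a group. A calculation that varies one synapse in a uniform environment does not reveal this.

Within the mean-field approximation for large fully connected networks, the conclusion that stationary weights equal $w^\star$ can be strengthened to cover all stationary states when $g<g_0$ or $g>g_+$. It cannot be so strengthened anywhere in $g_-<g<g_+$, and the best general bound on the spread is $W_{\max}\approx0.97$.

For the exact spiking dynamics, Theorems 2 and 3 show that a spread independent of $r$ survives in large networks with slow plasticity. The onset $g_s\approx1.37$ of our construction is near the value $g\approx1.27$ at which hubs first appeared in the 32-neuron simulations of Ref. [9]. For $1.5\le g<37/18$, no bound on the spread that vanishes with $r$ can hold at all times in the infinite-network limit, even when the network starts in the uniform quiet state.

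Several questions remain open. The constants in Theorems 2 and 3 are far from optimized and give no estimate at $K=31$, $r=0.01$. Theorem 3 does not say what happens after the spread appears, and the network may eventually pass to the fully active phase. Finally, Theorem 2 restricts the coupling among active neurons. To decide which of the densely active mixtures of Theorem 1 persist in the spiking network, one would have to control synchronization within the active group.
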